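# Multiple Kernel k-Means with Incomplete Kernels: A Short Proof of the Generalization Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—Liu et al. bound the expected reconstruction error of multiple kernel k-means with incomplete kernels in terms of two Gaussian complexities. This paper gives a short proof of their bound, with the same constants and with the complexities computed on the observed sample. We make explicit that features and centroids must be bounded, and we treat each absent entry in the complexities as a separate optimization variable. The proof fills every absent view in the worst possible way, which removes the imputation from the problem and leaves a minimum of $k$ linear functions. No comparison of Gaussian processes and no Lipschitz estimate in the imputation variables is needed. The argument also gives a stronger bound, in which the Gaussian complexities are replaced by a weighted missing ratio and an explicit $O(1/\sqrt n)$ term.

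**Index Terms**—Multiple kernel clustering, incomplete kernel learning, generalization bound

## 1 Introduction

The generalization of k-means in Hilbert spaces is well understood for complete data. The work in [2] obtains a bound of order $k/\sqrt n$ for $k$ clusters and $n$ bounded samples. In [3], Slepian's lemma is used to treat k-means and more general coding schemes. The work in [4] shortens this analysis by a vector contraction inequality, whose proof extends an argument of [5]. For incomplete Euclidean data, consistency and uniform deviation bounds are proved in [6], [7] for a loss that ignores the absent coordinates.

The setting of Liu et al. [1] has an additional difficulty: the absent views are imputed jointly with the kernel weights and centroids, and the loss contains products of all three. Their Theorem 1 accounts for this through two Gaussian complexities. Its proof is in a supplement that we have not consulted, but the form of the bound points to the method of [3]. The shortest earlier method we know is that of [4]. Both methods must control the increments of the loss in all the variables. Moreover, the usual passage to complexities computed on the sample enlarges the confidence term [4, Theorem 1]. *Can the imputation be removed before any probabilistic argument is made?*

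We show that it can, under the boundedness assumptions and the entrywise convention of Section 2.1. The proof has three steps. (1) Each absent view is replaced by the point farthest from the centroid, which raises the training error by at most a multiple of the missing ratio. (2) The resulting loss is a minimum of $k$ linear functions, so the argument for ordinary k-means applies. (3) The two Gaussian complexities are bounded from *below*, by substituting explicit weights and signs, and are seen to cover the costs of the first two steps.

Worst-case losses for missing data were used in [8] to design classifiers, and enclosing a function between simpler ones is the classical idea of bracketing [9]. The estimate used in step (2) is essentially that of [4]. Our contribution is to combine these ideas with step (3).

## 2 Related Work

### 2.1 The Generalization Bound with Incomplete Kernels

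An observation $\mathbf x$ consists of $m$ views and a record of which views are absent. Let $a_p(\mathbf x)=1$ if view $p$ is absent and $a_p(\mathbf x)=0$ otherwise. No assumption is made on the mechanism of absence. The feature vector $\phi_p(\mathbf x)$ of view $p$ lies in a separable Hilbert space $\mathcal H_p$, and $\mathcal H=\bigoplus_p\mathcal H_p$. The samples $\mathbf x_1,\dots,\mathbf x_n$ are i.i.d., and we write

$$Pf=\mathbb E f(\mathbf x),\qquad P_nf=\frac1n\sum_{i=1}^n f(\mathbf x_i),\qquad N_p=\sum_{i=1}^n a_p(\mathbf x_i).$$

The usual measurability conventions apply throughout.

Fix $b>0$. Call $t=(t_1,\dots,t_m)$ *admissible* if $t_p(\mathbf x)=1$ whenever view $p$ is observed, and

$$\|t_p(\mathbf x)\phi_p(\mathbf x)\|^2\le b\quad\text{for all }p,\mathbf x. \tag{1}$$

Here $t_p(\mathbf x)$ is the real number denoted by $t(\mathbf x^{(p)})$ in [1]. By the Cauchy–Schwarz inequality, Eq. (1) is equivalent to the pairwise constraint in [1, Eq. (16)]. The class $\mathcal F$ consists of the functions

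$$f(\mathbf x)=\min_{1\le c\le k}\sum_{p=1}^m\|\beta_pt_p(\mathbf x)\phi_p(\mathbf x)-\mathbf C_{cp}\|^2, \tag{2}$$

where $t$ is admissible, $\beta_p\ge0$, $\sum_p\beta_p=1$, and $\mathbf C_c=(\mathbf C_{c1},\dots,\mathbf C_{cm})\in\mathcal H$. We assume

$$\|\phi_p(\mathbf x)\|^2\le b,\qquad \|\mathbf C_c\|^2\le b. \tag{3}$$

These two conditions are left implicit in [1]. The first says that $t\equiv1$ is admissible, as it is for the normalized kernels used there. The second holds for every centroid that is an average of weighted feature vectors. Section 5.1 shows that the theorem is false if either condition is omitted.

**Theorem 1** ([1, Theorem 1]). *Assume Eq. (3), and let $m,k,n\ge1$ and $0<\delta<1$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$Pf\le P_nf+\frac{4\sqrt\pi\,mb\,\mathcal G_{1n}}n+\frac{4\sqrt{\pi m}\,b\,\mathcal G_{2n}}n+\frac{\sqrt{8\pi}\,bk^2}{\sqrt n}+4b\sqrt{\frac{\log(1/\delta)}{2n}}, \tag{4}$$

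*where*

$$\mathcal G_{1n}=\mathbb E_\gamma\sup_{\boldsymbol\beta,t}\sum_{i=1}^n\sum_{p,q=1}^m\gamma_{ipq}\beta_pt_{ip}\beta_qt_{iq},\qquad \mathcal G_{2n}=\mathbb E_\gamma\sup_{\boldsymbol\beta,t}\sum_{i=1}^n\sum_{c=1}^k\sum_{p=1}^m\gamma_{icp}\beta_pt_{ip}. \tag{5}$$

*The $\gamma$'s are independent standard Gaussian variables, and $t_{ip}$ stands for $t_p(\mathbf x_i)$. In the suprema, each absent entry $t_{ip}$ is a separate variable subject to Eq. (1).*

The last sentence is our reading of [1], where the value at an absent view is an unknown to be optimized and no constraint ties these unknowns together. Taking the suprema over all admissible functions gives the same numbers whenever no two samples coincide in a view. This holds almost surely if the views have atomless distributions. Section 5.2 discusses tied or restricted imputations.

### 2.2 Uniform Deviations for Ordinary k-Means

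For a uniformly bounded class $\mathcal L$, let $D(\mathcal L)=\sup_{g\in\mathcal L}(Pg-P_ng)$. Adding a constant to any member of $\mathcal L$ does not change $D(\mathcal L)$. We quote two textbook facts. First, if the functions take values in $[0,B]$, the bounded difference inequality [10] gives, with probability at least $1-\delta$,

$$D(\mathcal L)\le\mathbb ED(\mathcal L)+B\sqrt{\frac{\log(1/\delta)}{2n}}. \tag{6}$$

Second, symmetrization [9] gives

$$\mathbb ED(\mathcal L)\le\frac2n\,\mathbb E\sup_{g\in\mathcal L}\sum_{i=1}^n\sigma_ig(\mathbf x_i). \tag{7}$$

Here and below, the $\sigma$'s are independent uniform signs.

The next two lemmas follow [4], [5]. We include their proofs so that Eqs. (6) and (7) are the only results quoted.

**Lemma 1.** *Let $h_1,\dots,h_n$ be bounded real functions on a set $\Theta$. Let $Z_1,\dots,Z_n$ be independent random functions on $\Theta$, with $Z_i$ distributed as $-Z_i$ and $\mathbb E\sup|Z_i|<\infty$. If $h_i(\theta)-h_i(\theta')\le\mathbb E|Z_i(\theta)-Z_i(\theta')|$ for all $i,\theta,\theta'$, then*

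$$\mathbb E\sup_\theta\sum_i\sigma_ih_i(\theta)\le\mathbb E\sup_\theta\sum_iZ_i(\theta).$$

*Proof.* For any bounded function $U$ and any $\theta,\theta'$,

$$\begin{aligned}(U+h_i)(\theta)+(U-h_i)(\theta')&\le\mathbb E\big[U(\theta)+U(\theta')+|Z_i(\theta)-Z_i(\theta')|\big]\\&\le\mathbb E\big[\sup(U+Z_i)+\sup(U-Z_i)\big]=2\,\mathbb E\sup(U+Z_i).\end{aligned}$$

Hence $\mathbb E\sup(U+\sigma_ih_i)\le\mathbb E\sup(U+Z_i)$. Replace the terms $\sigma_ih_i$ by $Z_i$ one at a time, conditioning on the other terms and taking $U$ to be their sum. ∎

**Lemma 2.** *Let $\Psi$ take values in a Hilbert space, with $\|\Psi\|\le R$. Let $\mathcal L$ be a class of functions $\min_{c\le k}\langle\Psi(\cdot),V_c\rangle$ with all $\|V_c\|\le S$. Then*

$$\mathbb ED(\mathcal L)\le\min\{2k,k^2\}\,RS/\sqrt n.$$

*Proof.* If $k=1$, then $\mathbb ED(\mathcal L)\le S\,\mathbb E\|P\Psi-P_n\Psi\|\le RS/\sqrt n$ by the second moment.

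Let $k\ge2$. For real numbers $y_j$ we have $y_c=\mathbb E[\sigma_c\sum_j\sigma_jy_j]$, so $\max_c|y_c|\le\mathbb E|\sum_j\sigma_jy_j|$. Two minima differ by at most the largest difference of their entries. Lemma 1 therefore applies, for a fixed sample, with $Z_i=\sum_c\sigma_{ic}\langle\Psi(\mathbf x_i),V_c\rangle$. By Eq. (7) and the second moment,

$$\mathbb ED(\mathcal L)\le\frac{2S}n\sum_{c=1}^k\mathbb E\Big\|\sum_i\sigma_{ic}\Psi(\mathbf x_i)\Big\|\le\frac{2kRS}{\sqrt n}.\qquad∎$$

## 3 The Proposed Worst-Case Completion

Dividing all features and centroids by $\sqrt b$ divides $f$ by $b$ and leaves Eq. (5) unchanged. We therefore take $b=1$ in this section and in all subsequent proofs.

The largest distance from $\mathbf C_{cp}$ to a vector of norm at most $\beta_p$ is $\beta_p+\|\mathbf C_{cp}\|$. This suggests the loss $g=\min_cd_c$, where

$$d_c(\mathbf x)=\sum_{p\text{ observed}}\|\beta_p\phi_p(\mathbf x)-\mathbf C_{cp}\|^2+\sum_{p\text{ absent}}\big(\beta_p+\|\mathbf C_{cp}\|\big)^2. \tag{8}$$

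It depends on $\boldsymbol\beta$ and $\mathbf C$, but not on $t$.

**Lemma 3.** *Let $f\in\mathcal F$ and $g$ have the same weights and centroids.*

i) *We have $0\le g\le4$ and $f\le g\le f+4\sum_p\beta_pa_p$.*

ii) *We have $g-\frac12=\min_c\langle\Psi(\cdot),V_c\rangle$, where $\Psi$ does not depend on the parameters, $\|\Psi\|^2\le3m+1$ and $\|V_c\|^2\le21/4$.*

*Proof.* i) First, $0\le d_c\le\sum_p(\beta_p+\|\mathbf C_{cp}\|)^2\le2\sum_p\beta_p^2+2\|\mathbf C_c\|^2\le4$.

Next, observed views contribute equally to Eqs. (2) and (8). For an absent view, put $r=\|\mathbf C_{cp}\|\le1$. By Eq. (1), its contribution to Eq. (2) lies between $(r-\beta_p)_+^2$ and $(r+\beta_p)^2$. The upper value is its contribution to Eq. (8), and the two values differ by at most $4\beta_p\max\{r,\beta_p\}\le4\beta_p$. Sum over $p$ and minimize over $c$.

ii) In $\mathbb R\oplus\mathcal H_p\oplus\mathbb R$, define

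$$\psi_p(\mathbf x)=\begin{cases}\big(\|\phi_p(\mathbf x)\|^2,\ \sqrt2\,\phi_p(\mathbf x),\ 0\big),&p\text{ observed},\\ \big(1,\ 0,\ \sqrt2\big),&p\text{ absent},\end{cases}\qquad v_{cp}=\beta_p\big(\beta_p,\ -\sqrt2\,\mathbf C_{cp},\ \sqrt2\,\|\mathbf C_{cp}\|\big).$$

Expanding the squares in Eq. (8) gives $d_c=\|\mathbf C_c\|^2+\sum_p\langle\psi_p,v_{cp}\rangle$. Since $\|\psi_p\|^2\le3$ and $\|v_{cp}\|^2\le5\beta_p^2$, the claim holds with

$$\Psi=(1,\psi_1,\dots,\psi_m),\qquad V_c=\big(\|\mathbf C_c\|^2-\tfrac12,\ v_{c1},\dots,v_{cm}\big).\qquad∎$$

## 4 Generalization Analysis

We first obtain a bound with no Gaussian complexity. Put $A_m=\frac12\sqrt{21(3m+1)}$.

**Theorem 2.** *Assume Eq. (3) and let $0<\delta<1$. With probability at least $1-\delta$, every $f\in\mathcal F$, with kernel weights $\boldsymbol\beta$, satisfies*

$$Pf\le P_nf+4b\sum_{p=1}^m\beta_p\frac{N_p}n+\min\{2k,k^2\}\frac{bA_m}{\sqrt n}+4b\sqrt{\frac{\log(1/\delta)}{2n}}. \tag{9}$$

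*Proof.* Let $\mathcal L$ be the class of all losses $g$ from Section 3. By Lemma 3 i),

$$Pf-P_nf\le D(\mathcal L)+4\sum_p\beta_pN_p/n.$$

Lemmas 2 and 3 ii) give $\mathbb ED(\mathcal L)\le\min\{2k,k^2\}A_m/\sqrt n$. Apply Eq. (6) with $B=4$. ∎

*Proof of Theorem 1.* We show that, on every sample, the right side of Eq. (9) is at most that of Eq. (4).

i) *The missing ratio.* In $\mathcal G_{2n}$, put all the weight on a view $p$ with the largest $N_p$. Where this view is absent, take $t_{ip}$ to be the sign of $\sum_c\gamma_{icp}$, which is allowed by Eq. (3). Each absent entry contributes $\sqrt{2k/\pi}$ in expectation, and each observed entry contributes zero. Thus $\mathcal G_{2n}\ge\sqrt{2k/\pi}\,\max_pN_p$, and for every $\boldsymbol\beta$,

$$4\sum_p\beta_pN_p\le4\max_pN_p\le4\sqrt{\pi m}\,\mathcal G_{2n}.$$

ii) *The term of order $1/\sqrt n$.* If $m=1$, then $k^2A_1=\sqrt{21}\,k^2\le\sqrt{8\pi}\,k^2$. This suffices because $\mathcal G_{1n}$, an expected supremum of centered variables, is nonnegative.

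If $m\ge2$, take $t\equiv1$ in $\mathcal G_{1n}$ and put all the weight on view 1 or view 2. This gives

$$\mathcal G_{1n}\ge\mathbb E\max\Big\{\sum_i\gamma_{i11},\sum_i\gamma_{i22}\Big\}=\frac12\,\mathbb E\Big|\sum_i(\gamma_{i11}-\gamma_{i22})\Big|=\sqrt{\frac n\pi}. \tag{10}$$

Since $A_m^2\le20m$ for $m\ge2$, and $5<\sqrt{8\pi}$,

$$2kA_m\le5k^2+\frac{A_m^2}5\le5k^2+4m\le\sqrt{8\pi}\,k^2+\frac{4\sqrt\pi\,m\,\mathcal G_{1n}}{\sqrt n}.\qquad∎$$

Because this comparison is deterministic, the dependence of $\mathcal G_{1n}$ and $\mathcal G_{2n}$ on the sample costs nothing in the confidence term. Note also that Lemma 3 uses only the norm of an imputed feature. Theorem 2 therefore remains valid when absent views are filled with arbitrary vectors of squared norm at most $b$.

## 5 Discussion

Nothing in this section is needed for the proofs above.

### 5.1 The Assumptions and the Missing Ratio

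*Centroids must be bounded.* Let $m=k=b=1$, with no absent views, and let $\phi_1(\mathbf x)$ be a uniform sign. Then $\mathcal G_{1n}=\mathcal G_{2n}=0$, while $Pf-P_nf=2C\,P_n\phi_1$ for a centroid $C\in\mathbb R$. For odd $n$, this is unbounded in $C$ on every sample.

*The coefficient of the missing ratio is optimal.* Let $m=2$ and $k=b=1$. Let both views equal a uniform variable $x\in[0,1]$, with $\phi_1=\phi_2\equiv1$. View 2 is always observed, and view 1 is absent when $x\le\eta$. Take $\boldsymbol\beta=\mathbf C_1=(1,0)$. Set $t_1=1$ at the sample points and $t_1=-1$ at all other points where view 1 is absent. Then $P_nf=0$ and $Pf=4\eta$, while $N_1/n\to\eta$. The coefficient $4b$ of the missing ratio in Eq. (9) therefore cannot be lowered.

*Features of absent views must be bounded.* In the last example, take $\eta=1$, multiply $\phi_1$ by $n$ and divide $t_1$ by $n$. Eq. (1) still holds, and $Pf-P_nf=4$. However, Eq. (1) now forces $|t_{i1}|\le1/n$, so both complexities are $O(\sqrt n)$. Eq. (4) then fails for large $n$.

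### 5.2 Restricted Imputations

One may wish to confine $t$ to a smaller family, or to force repeated observations to share an imputed value. Theorems 1 and 2 still apply to such $t$, but the suprema in Eq. (5) could be taken over a smaller set. The contraction method of [4] gives the following counterpart, with complexities averaged over the sample. We do not claim it for the unaveraged restricted complexities. Its proof also displays the increment estimates that Sections 3 and 4 avoid.

**Proposition 1.** *Assume Eq. (3), $m\ge2$ and $0<\delta<1$. Let $T$ be a fixed family of admissible functions containing $t\equiv1$. Let $\bar{\mathcal G}_1,\bar{\mathcal G}_2$ be the expectations over the sample of the quantities in Eq. (5), with the suprema restricted to $t\in T$. With probability at least $1-\delta$, Eq. (4) holds with $\bar{\mathcal G}_j$ in place of $\mathcal G_{jn}$ for all $f\in\mathcal F$ with $t\in T$.*

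*Proof.* Call this class $\mathcal F_T$. At a fixed sample point, write $\phi_p=\rho_p\xi_p$ with $\rho_p=\|\phi_p\|\le1$ and $\|\xi_p\|\le1$. Put

$$u_p=\beta_pt_p,\qquad r_c=\|\mathbf C_c\|^2-\|\mathbf C_1\|^2,\qquad w_{cp}=\langle\xi_p,\mathbf C_{cp}\rangle.$$

Then $f-\|\mathbf C_1\|^2=s+h$, where $s=\sum_p\rho_p^2u_p^2$ and $h=\min_c(r_c-2\sum_p\rho_pu_pw_{cp})$.

Let $\Delta$ denote the difference between two choices of parameters, and use Euclidean norms for all arrays. Since $\sum_p\rho_p^2u_p^2\le1$ and $\sum_pw_{cp}^2\le1$, the Cauchy–Schwarz inequality gives

$$|\Delta s|\le\sqrt m\,\|\Delta(uu^\top)\|,\qquad|\Delta h|\le2\|\Delta u\|+\|\Delta r\|+2\|\Delta w\|\le\|\Delta(4u,\sqrt{12}\,r,\sqrt6\,w)\|.$$

The last step uses $\frac4{16}+\frac1{12}+\frac46=1$.

A standard Gaussian vector satisfies $\|y\|=\sqrt{\pi/2}\,\mathbb E|\langle\gamma,y\rangle|$. Lemma 1 thus applies to $s$ and $h$ with $Z_i=\sqrt{\pi/2}\,\langle\gamma_i,y_i\rangle$, where $y_i$ is the value at $\mathbf x_i$ of $\sqrt m\,uu^\top$ and of $(4u,\sqrt{12}\,r,\sqrt6\,w)$, respectively.

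Write $W(y)=\mathbb E\sup\sum_i\langle\gamma_i,y_i\rangle$, with the expectation including the sample. By definition, $W(uu^\top)=\bar{\mathcal G}_1$ and $W(u)=\bar{\mathcal G}_2/\sqrt k$. Since $r_1=0$ and $|r_c|\le1$, we have $W(r)\le(k-1)\sqrt{2n/\pi}$. Finally,

$$W(w)\le\sum_c\mathbb E\Big(\sum_p\Big\|\sum_i\gamma_{icp}\,\xi_p(\mathbf x_i)\Big\|^2\Big)^{1/2}\le k\sqrt{mn}.$$

Eq. (7) and subadditivity of suprema now give

$$\begin{aligned}n\,\mathbb ED(\mathcal F_T)&\le\sqrt{2\pi m}\,\bar{\mathcal G}_1+4\sqrt{2\pi/k}\,\bar{\mathcal G}_2+\big(4\sqrt3\,(k-1)+2k\sqrt{3\pi m}\big)\sqrt n\\&\le\sqrt\pi\,m\,\bar{\mathcal G}_1+4\sqrt{\pi m}\,\bar{\mathcal G}_2+\big((\sqrt3+\pi)k^2+3m\big)\sqrt n.\end{aligned}$$

The second line uses $m\ge2$, $4(k-1)\le k^2$ and $2k\sqrt{3\pi m}\le\pi k^2+3m$. Eq. (10) needs only $t\equiv1$, so $3m\sqrt n\le3\sqrt\pi\,m\,\bar{\mathcal G}_1$. Since $\sqrt3+\pi<\sqrt{8\pi}$ and $0\le f\le4$, Eq. (6) completes the proof. ∎

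## 6 Conclusion

For bounded features and centroids, and with absent entries optimized separately, the generalization bound of [1] follows from the analysis of ordinary k-means after a worst-case completion. The Gaussian complexities enter only through two elementary lower bounds. The intermediate result, Theorem 2, is stronger and can be evaluated by counting absent views. We have not tried to optimize its dependence on $m$ and $k$.
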